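# Sharp Convergence Rates for Bearing-Only Fermat–Weber Guidance of a Unicycle Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast smooth feedback steers a unicycle to the Fermat–Weber point of stationary, non-collinear beacons, when that point is not itself a beacon. Cheah, Deghat and Guivant recently gave two static bearing-only laws and one dynamic law. We first show that, under each of them, almost every collision-free trajectory circles the point forever and has infinite length. The error has exact order $t^{-1/2}$ for the static laws and $t^{-1/4}$ for the dynamic law, with explicit constants. Next, we consider all static laws that are $C^2$ near the optimum, never increase the cost, and command no rotation at the optimum. No such law has error $o(1/t)$ on a set of initial states of positive measure. Finally, we construct a $C^\infty$ bearing-only law in this class with error $O(1/t)$ and finite path length on every collision-free trajectory. It gains its speed by switching off the proportional forward action at certain headings. For this law and the two static laws, almost every trajectory is collision-free.

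## 1. Introduction

The Fermat–Weber Location Problem (FWLP) asks for the point whose weighted distances to given beacons have the least sum. The negative gradient of this cost is the weighted sum of the bearings, so a robot can descend it without measuring range. Trinh et al. (2015) used this fact to guide a single integrator. Le-Phan et al. (2025) obtained exponential and finite-time convergence for that model, and also treated double integrators.

Cheah et al. (2026) solved the problem for a unicycle, building on the controller of Zhao et al. (2018). They proved asymptotic convergence under the assumption that the agent never hits a beacon. Their analysis gives no rate, and it does not say whether the robot travels a finite distance or settles on a heading.

Slow convergence is a familiar feature of smooth time-varying stabilizers of the full posture (Samson and Ait-Abderrahim, 1991; M'Closkey and Murray, 1993), but here the final heading is free. Faster position control is possible with feedback that is discontinuous at the goal. Tron and Daniilidis (2014) make a unicycle follow a bearing-based gradient flow by sliding mode control. Tarshahani et al. (2023) compute the total turning under a law that uses the goal position. To our knowledge, neither the rates of the smooth FWLP laws nor the best rate of smooth descent has been determined.

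In this work, we determine both, for stationary beacons whose Fermat–Weber point is not a beacon. The contributions are as follows.

(*i*) We remove the no-collision assumption, for almost every initial state, for a class of static laws containing those of Cheah et al. (Theorem 1).

(*ii*) We find the leading terms of the error, the total turning and the path length under their three laws, for almost every collision-free trajectory (Theorem 2).

(*iii*) We study static $C^2$ laws that never increase the cost and do not rotate at the optimum. For almost every trajectory, a forward gain that is positive at all headings limits the rate to $t^{-1/2}$, and no law in the class beats $1/t$ (Theorem 3). One explicit $C^\infty$ bearing-only law attains $1/t$ on all collision-free trajectories, with no knowledge of the beacon positions (Theorem 4).

The expansions in (*ii*) follow the usual pattern of center manifold reduction and averaging. The measure-zero arguments use volume estimates in the spirit of Saari (1971) and Rantzer (2001).

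*Notations:* The letters $c,C$ denote positive constants that may change from line to line. We write $F\asymp G$ if $cG\le F\le CG$, and $F\sim G$ if $F/G\to1$. The mean of a $2\pi$-periodic function $F$ is $\langle F\rangle$. "Null" and "almost every" refer to Lebesgue measure on the state space.

## 2. Preliminaries

### 2.1 Unicycle Model

The agent has position $p\in\mathbb R^2$, heading $\vartheta$, and inputs $\nu,\omega$:

$$\dot p=h\nu,\qquad \dot\vartheta=\omega, \tag{1}$$

where $h=[\cos\vartheta,\sin\vartheta]^\top$. Let $h^\perp=[-\sin\vartheta,\cos\vartheta]^\top$. The path length and total turning are

$$L(t)=\int_0^t|\nu|\,ds,\qquad \Theta(t)=\int_0^t|\omega|\,ds.$$

### 2.2 Fermat–Weber Location Problem

Let $p_1,\dots,p_n$ be distinct, non-collinear, stationary beacons with weights $\gamma_i>0$. Put $d_i=\|p_i-p\|$ and $g_i=(p_i-p)/d_i$, and define

$$f=\sum_i\gamma_id_i,\qquad u=\sum_i\gamma_ig_i=-\nabla f,\qquad R_j(p)=\sum_{i\ne j}\gamma_ig_i .$$

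The following assumption is in force throughout.

*Assumption 1. $\|R_j(p_j)\|>\gamma_j$ for $j=1,\dots,n$.*

It says that the unique minimizer $p^*$ of $f$ is not a beacon, and then $p^*$ is the only zero of $u$ (Plastria, 2011). The Hessian $H=\nabla^2f(p^*)$ is positive definite. Write $r=\|p-p^*\|$ and $E=f(p)-f(p^*)$.

The agent measures the angles $\alpha_i$ from $h$ to $g_i$. Hence it knows

$$a=h^\top u=\sum_i\gamma_i\cos\alpha_i,\qquad b=(h^\perp)^\top u=\sum_i\gamma_i\sin\alpha_i .$$

For the analysis, let $x=h^\top(p^*-p)$ and $y=(h^\perp)^\top(p^*-p)$, and introduce the Hessian entries

$$\mathcal A=\sum_i\frac{\gamma_i\sin^2\alpha_i}{d_i}>0,\qquad \mathcal B=-\sum_i\frac{\gamma_i\sin\alpha_i\cos\alpha_i}{d_i}. \tag{2}$$

Their values at $p^*$ are $A(\vartheta)=h^\top Hh$ and $B(\vartheta)=A'(\vartheta)/2$. Since $\dot\alpha_i=\nu\sin\alpha_i/d_i-\omega$, we have

$$\dot E=-a\nu,\qquad \dot a=-\mathcal A\nu+\omega b,\qquad \dot b=-\mathcal B\nu-\omega a,\qquad \dot y=-\omega x. \tag{3}$$

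Near $p^*$, the triple $(a,y,\vartheta)$ is a system of coordinates, and

$$a=Ax+By+O(r^2),\qquad b=Bx+O(|y|+r^2),\qquad r\asymp\|u\|\asymp\sqrt E\asymp|a|+|y|. \tag{4}$$

In particular, if $E$ is nonincreasing and $p\to p^*$, then

$$r(s)\le Cr(t)\quad\text{for all large } t \text{ and all } s\ge t. \tag{5}$$

### 2.3 Two Auxiliary Lemmas

Let $M(\vartheta)$ be a $C^1$, $2\pi$-periodic family of Hurwitz matrices.

**Lemma 1.** *Suppose $\dot\vartheta\to0$, $\eta(t)>0$ and $\dot\eta/\eta\to0$. If $\dot\zeta=(M(\vartheta)+o(1))\zeta+O(\eta)$, then $\zeta=O(\eta)$.*

*Proof.* Let $P(\vartheta)$ solve $M^\top P+PM=-I$, and put $N=(\zeta^\top P\zeta)^{1/2}$. Since $\dot P\to0$, there is $\mu>0$ with $\dot N\le-2\mu N+C\eta$ for large $t$. Thus $\frac{d}{dt}(N/\eta)\le-\mu N/\eta+C$. ∎

**Lemma 2.** *Suppose a closed loop is $C^2$ near the circle $\xi=0$, $y=0$, where $\xi\in\mathbb R^m$, and has the form*

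$$\dot\xi=M(\vartheta)\xi+O(\|\xi\|^2+y^2),\qquad \dot y=O(\|\xi\|^2+y^2),\qquad \dot\vartheta=O(\|\xi\|+|y|).$$

*A trajectory with $(\xi,y)\to0$ either converges exponentially or eventually satisfies*

$$y\ne0,\qquad \xi=O(y^2),\qquad \dot y=O(y^2). \tag{6}$$

*The exponentially convergent trajectories form a null set.*

*Proof.* With $N=(\xi^\top P\xi)^{1/2}$, we have $\dot N\le-2\mu N+Cy^2$ for large $t$. If $N\ge|y|$ for all large $t$, then $N$ and $y$ decay exponentially.

Otherwise $N<|y|$ at arbitrarily late times. While $N\le|y|$, we have $\dot y=O(y^2)$, so $y$ cannot vanish, and

$$\frac{d}{dt}\frac N{|y|}\le-\mu\frac N{|y|}+C|y|.$$

Hence $N\le|y|$ persists. Lemma 1 with $\eta=y^2$ gives (6).

In the exponential case, $\vartheta$ also converges exponentially. The linearization at the limiting equilibrium has $m$ stable eigenvalues and two zero eigenvalues. By the stable manifold theorem for a curve of equilibria (Fenichel, 1979), the trajectory eventually lies on an $m$-dimensional local stable manifold, which depends in a $C^1$ way on the equilibrium. These manifolds sweep out a null subset of the $(m+2)$-dimensional state space. Its preimages under the flow at integer times are also null. ∎

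## 3. Convergence Rates of the Existing Control Laws

### 3.1 Problem Formulation

Cheah et al. (2026) propose the static laws

$$\nu=k_pa,\qquad \omega=k_hb, \tag{7}$$

$$\nu=\mathrm{sat}_\nu(a),\qquad\omega=\mathrm{sat}_\omega(b), \tag{8}$$

where each saturation clips its argument to an interval with $0$ in its interior. Their third law has a vector state $\phi$, which estimates an unknown common velocity of the beacons. In terms of $\phi_1=h^\top\phi$ and $\phi_2=(h^\perp)^\top\phi$, it reads

$$\nu=k_1a+\phi_1,\qquad \omega=k_2(b+\phi_2),\qquad \dot\phi_1=k_3a+\omega\phi_2,\qquad \dot\phi_2=-k_3\phi_2-\omega\phi_1. \tag{9}$$

All gains are positive. We study (9) when the unknown velocity is zero.

**Problem 1.** *Under (7), (8) and (9), find the asymptotic behavior of the error, the total turning and the path length.*

### 3.2 Stability Analysis

Call a static law *admissible* if it satisfies three conditions:

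- $\nu=Ka$, where $K$ and $\omega$ are Lipschitz functions of $(\alpha_1,\dots,\alpha_n)$ on the torus.
- $K>0$ wherever $(a,b)\ne0$.
- $\omega b>0$ wherever $a=0\ne b$.

Laws (7) and (8) are admissible. We use the Lyapunov functions of Cheah et al. For an admissible law, $V=E$ and $\dot V=-Ka^2$. For (9),

$$V=E+\frac{\|\phi\|^2}{2k_3},\qquad \dot V=-k_1a^2-\phi_2^2. \tag{10}$$

**Theorem 1.** *(i) Under an admissible law or under (9), every collision-free trajectory satisfies $p\to p^*$. Under (9), also $\phi\to0$.*

*(ii) Under an admissible law, almost every trajectory is collision-free.*

*Proof.* (*i*) The state is bounded because $V$ is nonincreasing. Consider a limit point whose position is not a beacon. Then $\dot V\equiv0$ on a short trajectory through it.

For an admissible law and $p\ne p^*$, this gives $a\equiv0$ and then $\omega b=0$ by (3), which is impossible. For (9), it gives $a\equiv\phi_2\equiv0$. Then $b\phi_1=0$ and $\mathcal A\phi_1=k_2b^2$, so $b=\phi_1=0$. Since the limit set is connected, $p$ tends to $p^*$ or to a beacon.

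Suppose $p\to p_j$, and let $R=R_j(p_j)$. For static laws, read $\phi_2=0$ below. By Assumption 1, eventually

$$R^\top u=aR^\top h+bR^\top h^\perp\ge c.$$

So $\|u\|$ is bounded below, as is $K$ in the static case. Hence $\int(a^2+\phi_2^2)\,dt<\infty$.

Whenever $a$ and $\phi_2$ are small, both $bR^\top h^\perp$ and $\omega b$ are bounded below by positive constants. Therefore

$$\frac{d}{dt}R^\top h=\omega R^\top h^\perp\ge c-C(a^2+\phi_2^2).$$

This contradicts the boundedness of $R^\top h$.

(*ii*) The divergence of the closed loop is $h^\top\nabla_p\nu+\partial_\vartheta\omega$. Since $h^\top\nabla_p\alpha_i=\sin\alpha_i/d_i$, its absolute value is at most

$$\Lambda=C\Big(1+\sum_i\frac{\sin^2\alpha_i+|a\sin\alpha_i|}{d_i}\Big).$$

We show that $\Lambda$ is bounded along each trajectory that hits a beacon $p_j$ at a finite time $T$.

Let $\tau=T-t$. At every zero of $a$ we have $\dot a=\omega b>0$. So $a$ and $\nu$ have a fixed sign near $T$. As $\omega$ is bounded,

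$$p_j-p(t)=\int_t^T\nu h\,ds=\big(h(t)+O(\tau)\big)\int_t^T\nu\,ds .$$

Thus $\sin\alpha_j=O(\tau)$ and $d_j\sim\int_t^T|\nu|\,ds$. All the angles converge, and $u\to\pm\gamma_jh(T)+R_j(p_j)\ne0$. In particular $K\asymp1$. Denote limits at $T$ by a subscript.

If $a_T\ne0$, then $|a|\asymp1$ and $d_j\asymp\tau$. If $a_T=0$, then

$$a=\pm\gamma_j+h^\top R_j(p)+O(\tau^2),\qquad \frac d{dt}h^\top R_j(p)\to\omega_Tb_T>0 .$$

So $|a|\asymp\tau$ and $d_j\asymp\tau^2$. In both cases $\Lambda$ is bounded.

Let $S_m$ be the set of initial states that collide at a time $T\le m$, with $\Lambda\le m$ on $[0,T)$. Liouville's formula holds almost everywhere for locally Lipschitz fields. It shows that, on $S_m$, the Jacobian of the flow is at least $e^{-m^2}$ before the collision.

Fix $\Delta>0$. The states in $S_m$ with $T\in(l\Delta,(l+1)\Delta]$ lie within $C\Delta$ of a beacon at time $l\Delta$. They therefore have measure at most $Ce^{m^2}\Delta^2$. Summing over $0\le l\le m/\Delta$ and letting $\Delta\to0$ shows that each $S_m$ is null. ∎

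### 3.3 Rate Analysis

Define

$$\lambda=\sqrt{\det H},\qquad w(\vartheta)=A(\vartheta)/\lambda,\qquad \rho=\sqrt{2E/\lambda}.$$

Then $\rho\asymp r$. If $H=\lambda I$, then $w=1$ and $\rho\sim r$. To each law attach the following data.

| Law | $q$ | $k$ | $G(\vartheta)$ |
|---|---|---|---|
| (7) | $2$ | $k_h$ | $(k_h/k_p)\,w^{-7/2}$ |
| (8) | $2$ | $1$ | $w^{-7/2}$ |
| (9) | $4$ | $k_2$ | $(k_2^3\lambda^2/k_3^2)\,w^{-9/2}\big(1+4k_1(w'/w)^2\big)$ |

**Theorem 2.** *Under (7), (8) or (9), the trajectories that converge exponentially form a null set. Every other collision-free trajectory winds around $p^*$ infinitely often and satisfies*

$$\rho\sim\left(\frac{\langle w^{1/2}\rangle}{qk\lambda\langle G\rangle\,t}\right)^{1/q},\qquad \Theta\sim\frac{\rho^{1-q}}{(q-1)\langle G\rangle},\qquad L\sim\frac{\langle w^{-3/2}\rangle}{\langle G\rangle}\times\begin{cases}\log(1/\rho),&q=2,\\ \rho^{-2}/2,&q=4.\end{cases} \tag{11}$$

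*Thus $(r,\Theta,L)$ has orders $(t^{-1/2},t^{1/2},\log t)$ under the static laws, and $(t^{-1/4},t^{3/4},t^{1/2})$ under (9).*

*Proof.* Near $p^*$, law (8) is (7) with unit gains. By Theorem 1, Lemma 2 applies to (7) with $\xi=a$ and $M=-k_pA$. It applies to (9) with

$$\xi=\begin{bmatrix}a\\ \phi_1\\ \phi_2\end{bmatrix},\qquad M=\begin{bmatrix}-k_1A&-A&0\\ k_3&0&0\\ 0&0&-k_3\end{bmatrix}.$$

We may therefore assume (6). Then

$$|b|\asymp|y|\asymp r,\qquad \nu=O(r^2),\qquad \omega=kb+O(r^2),$$

and Lemma 1 applies with $\eta$ equal to any power of $|y|$.

The angular rate eventually has a fixed sign. Since $\dot y=O(y^2)$, we have $|y|\ge c/t$, and hence $\Theta\to\infty$. As $y\ne0$, the polar angle of $p-p^*$ stays within a bounded distance of $\vartheta$. This proves the winding claim.

*Step 1: the dissipation.* Put $\nu_0=kb^2/\mathcal A$. From (3), $\dot b=O(r^2)$. Also $\dot{\mathcal A}=kbA'+O(r^2)$, so $\dot\nu_0=O(r^3)$.

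Under (7), the variable $\zeta=\nu-\nu_0$ satisfies $\dot\zeta=-k_p\mathcal A\zeta-\dot\nu_0$. Lemma 1 gives $\nu=\nu_0+O(r^3)$, and so

$$\dot V=-\frac{\nu^2}{k_p}\sim-\frac{k^2b^4}{k_pA^2}. \tag{12}$$

Under (9), put $\zeta=[a,\ \phi_1-\nu_0,\ \phi_2]^\top$. Equations (3) and (9) give

$$\dot\zeta=(M+O(r))\zeta-[0,\ \dot\nu_0,\ \omega\nu_0]^\top .$$

Hence $\zeta=O(r^3)$, and again $\nu=\nu_0+O(r^3)$. It follows that

$$\dot b=-\frac{kb^2A'}{2A}+O(r^3),\qquad \dot\nu_0=-\frac{2k^2b^3A'}{A^2}+O(r^4).$$

Thus $\dot\zeta=M\zeta+F+O(r^4)$, where $F=(k^2b^3/A)[0,\ 2A'/A,\ -1]^\top$.

Since $\frac d{dt}(M^{-1}F)=O(r^4)$, Lemma 1 applied to $\zeta+M^{-1}F$ gives $M\zeta=-F+O(r^4)$. The last two rows read

$$a=-\frac{2k^2b^3A'}{k_3A^2}+O(r^4),\qquad \phi_2=-\frac{k^2b^3}{k_3A}+O(r^4).$$

Substituting into (10) yields

$$\dot V\sim-\frac{k^4b^6}{k_3^2A^2}\Big(1+4k_1\big(A'/A\big)^2\Big). \tag{13}$$

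*Step 2: averaging.* In both cases $V\sim E$, so we may replace $\rho$ by $\sqrt{2V/\lambda}$. Since $a=O(r^2)$,

$$E\sim\tfrac12u^\top H^{-1}u\sim\frac{b^2A}{2\det H}.$$

Equivalently, $|b|\sim\lambda\rho w^{-1/2}$. Use $\Theta$ as the independent variable and recall that $\dot V=\lambda\rho\dot\rho$. Then (12) and (13) give

$$\frac{d\rho}{d\Theta}\sim-G(\vartheta)\rho^q,\qquad \frac{dt}{d\Theta}\sim\frac{w^{1/2}}{k\lambda\rho},\qquad \frac{dL}{d\Theta}\sim\rho\,w^{-3/2},$$

where $\vartheta=\text{const}\pm\Theta$.

The first relation gives $\rho^{1-q}\sim(q-1)\langle G\rangle\Theta$. It also shows that the relative change of $\rho$ over one revolution tends to zero. The other two integrals diverge, so their periodic factors may be replaced by their means. Integration gives

$$t\sim\frac{\langle w^{1/2}\rangle}{k\lambda}\cdot\frac{q-1}{q}\cdot\frac{\Theta}{\rho}$$

and the stated formula for $L$. This proves (11). ∎

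## 4. The Optimal Rate of Smooth Descent

### 4.1 Problem Formulation

A *smooth descent law* is a static feedback $(\nu,\omega)(p,\vartheta)$ with the following properties:

- It is locally Lipschitz away from the beacons and $C^2$ near $\{p^*\}\times S^1$.
- It never increases the cost, that is, $a\nu\ge0$.
- It satisfies $\omega(p^*,\vartheta)=0$ for all $\vartheta$.

Such a law may use ranges, a compass and the location of $p^*$. Laws (7) and (8) are examples.

Near $p^*$, the input $\nu$ vanishes wherever the coordinate $a$ does. Thus $\nu=Ka$ with a $C^1$ *forward gain* $K\ge0$. Moreover, $\omega$ and $\partial_\vartheta\omega$ are $O(r)$.

**Problem 2.** *Find the best rate that a smooth descent law can achieve, and attain it with bearings only.*

### 4.2 Lower Bounds

**Theorem 3.** *Under any smooth descent law, the following hold for almost every trajectory that converges to $p^*$.*

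*(i) $\limsup_{t\to\infty}t\,r(t)>0$.*

*(ii) If $K(p^*,\vartheta)>0$ for all $\vartheta$, then $\liminf_{t\to\infty}\sqrt t\,r(t)>0$, and $L,\Theta\to\infty$.*

*Proof.* The flow preserves null sets, so it suffices to consider initial states in a small sublevel set of $E$, with $p\ne p^*$. Such trajectories never reach the equilibria at $p^*$.

(*i*) Suppose $r=o(1/t)$. By (3), $|\dot y|\le Cr^2$. For every $\epsilon>0$ and all large $t$, (5) gives

$$|y(t)|\le C\int_0^\infty\min\{r(t),\epsilon/s\}^2\,ds=2C\epsilon\,r(t).$$

Hence $y=o(r)$ and $|a|\asymp r$. By (3),

$$\frac d{dt}\log|a|=-K\mathcal A+O(r).$$

The divergence of the closed loop has the same form:

$$-K\mathcal A+a\,h^\top\nabla_pK+\partial_\vartheta\omega=-K\mathcal A+O(r).$$

Since $\int_0^tr\,ds=o(\log t)$, the Jacobian $J(t)$ of the flow satisfies $\log J=\log r+o(\log t)$. So $r\le1/t$ and $J\ge r^{3/2}$ for all large $t$.

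Let $S_m$ be the set of initial states for which these two inequalities hold for all $t\ge m$. For such $t$, a change of variables gives

$$|S_m|\le\int_{S_m}J(t)\,r(t)^{-3/2}\le\int_{\{r\le1/t\}}r^{-3/2}\,dp\,d\vartheta=O(t^{-1/2}).$$

Thus every $S_m$ is null.

(*ii*) Apply Lemma 2 with $\xi=a$ and $M=-K(p^*,\vartheta)A(\vartheta)$. Outside a null set, $a=O(E)$ and $|y|\asymp r$. By (3),

$$-\dot E\le CE^2,\qquad -\dot E\le CE|\nu|,\qquad |\dot y|\le C|y||\omega| .$$

The first inequality gives $E\ge c/t$. Since $E,y\to0$, the other two give $L,\Theta\to\infty$. ∎

### 4.3 Proposed Control Law

By Theorem 3(*ii*), a smooth descent law can beat $t^{-1/2}$ only if its forward gain vanishes at some heading. Let $\sigma(s)=e^{-1/s}$ for $s>0$ and $\sigma(s)=0$ otherwise. Define the gate

$$\chi=\sigma(\cos 8n\alpha_1)+\sum_{i=1}^n\sigma\big(1-4n^2\sin^2\alpha_i\big).$$

For any $k_p,k_h>0$, we propose

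$$\nu=k_p\big(\chi+a^2+b^2\big)\,a,\qquad \omega=k_h\,(b+2na). \tag{14}$$

This is a $C^\infty$ function of the measured angles. It is both admissible and a smooth descent law. Its inputs are bounded, so any actuator limits can be met by scaling the gains.

While $\chi=0$, the agent turns almost in place. When the gate reopens, it drives along a chord of the level curve and removes a fixed fraction of $E$. The term $2na$ keeps the agent from settling into a slow straight approach while the gate is closed.

### 4.4 Rate Analysis

**Theorem 4.** *Under (14), almost every trajectory is collision-free. Every collision-free trajectory satisfies*

$$\limsup_{t\to\infty}t\,r(t)\le C_*,\qquad L(\infty)<\infty,\qquad \Theta(t)=O(\log t),$$

*where $C_*$ depends only on the beacons, weights and gains.*

*Proof.* Theorem 1 gives the first claim and $p\to p^*$. If $\int r\,dt<\infty$, then $r=o(1/t)$ by (5), and $L,\Theta$ are bounded because $|\nu|+|\omega|=O(r)$. So assume $\int r\,dt=\infty$.

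*Step 1: the closed gate.* Let $Z$ be the set of headings at which $\chi=0$ when $p=p^*$. It is defined by

$$\cos8n\alpha_1\le0,\qquad |\sin\alpha_i|\ge\frac1{2n}\quad(i=1,\dots,n).$$

The first condition excludes headings of total length $\pi$. The others exclude at most $4n\arcsin\frac1{2n}\le2\pi/3$. So $Z$ is a finite union of closed arcs, of positive total length. Each arc has length at most

$$\frac{\pi}{8n}<\beta:=\arctan\frac1{2n}.$$

By (2), $|B|<2nA$ on $Z$, whatever the distances to the beacons.

We now fix three kinds of sets of headings.

- $I_0\subset Z$ is a closed arc of length $\beta_0>0$ on which the defining inequalities are strict.
- $I_1,\dots,I_m$ are disjoint closed arcs that contain $Z$ in their interiors, have length less than $\beta$, and satisfy $|B|<2nA$. They are obtained by slightly enlarging the arcs of $Z$.
- $U$ is the closure of the complement of $\bigcup_{l\ge1} I_l$. Its closed $\kappa$-neighborhood is $U^+$, where $\kappa>0$ is so small that $U^+\cap Z=\emptyset$.

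For large $t$, the gain $K=k_p(\chi+\|u\|^2)$ satisfies

$$K\ge c\ \text{ if }\vartheta\in U^+,\qquad K=O(r^2)\ \text{ if }\vartheta\in I_0 . \tag{15}$$

*Step 2: $\liminf|a|/\|u\|=0$.* Suppose instead that $|a|\ge cr$ for all large $t$.

Assume first that $\vartheta(t_0)\in U$ for arbitrarily late $t_0$. While $\vartheta\in U^+$, we have $\dot E=-Ka^2\le-cE$. The subsequent turning is therefore $O(r(t_0))$, which is less than $\kappa$ for late $t_0$. So $\vartheta$ stays in $U^+$ and $r$ decays exponentially. This contradicts $\int r\,dt=\infty$.

Otherwise $\vartheta$ eventually stays in one arc $I_l$. The sign of $\nu$ is fixed, and at each zero of $\omega$, (3) gives

$$\dot\omega=-k_h(\mathcal B+2n\mathcal A)\nu,\qquad \mathcal B+2n\mathcal A>0 .$$

So $\omega$ eventually has a fixed sign. As $\vartheta$ is confined to an arc, $\int|\omega|\,dt<\infty$. By (3) and (5),

$$|y(t)|\le Cr(t)\int_t^\infty|\omega|\,ds=o(r(t)).$$

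By (4), $\omega=k_h(B+2nA)x+o(r)$, and hence $|\omega|\asymp r$. This again contradicts $\int r\,dt=\infty$.

*Step 3: persistent rotation.* Put $\psi=\arcsin(a/\|u\|)$. Choose $\epsilon>0$ so that $|I_l|+2\epsilon<\beta$ for all $l\ge1$, and $A\cos\epsilon>|B|\sin\epsilon$ at all headings. Step 4 imposes one further smallness condition on $\epsilon$, independent of the trajectory.

Let $\mathcal R$ be the set of states near $p^*$ at which either $|\psi|\le\epsilon$, or $|\psi|\le\beta-\epsilon$ and $\vartheta\in\bigcup_{l\ge1} I_l$.

In $\mathcal R$ we have $2n|a|\le(1-c)|b|$. So $\omega b>0$ and $|\omega|\asymp r$, and the heading rotates in a fixed direction. Differentiating $\tan\psi=a/|b|$ and using (3) gives

$$\frac{d\psi}{d\Theta}=1-\Gamma\sin\psi,\qquad \Gamma=\frac{K\big(\mathcal A\cos\psi-\operatorname{sgn}(b)\,\mathcal B\sin\psi\big)}{|\omega|}\asymp\frac Kr . \tag{16}$$

The last estimate uses the choice of $\epsilon$ and the bound $|B|<2nA=A\cot\beta$ on each $I_l$. Thus $\Gamma\ge0$. By (15), as $r\to0$, we have $\Gamma\to\infty$ uniformly for headings in $U^+$, and $\Gamma\to0$ uniformly for headings in $I_0$.

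By Step 2, there is an arbitrarily late time with $|\psi|\le\epsilon$. From such a time on, (16) has three consequences.

- While $\vartheta\in U^+$, the band $|\psi|\le\epsilon$ cannot be left, since $\Gamma\sin\epsilon>1$.
- While $\vartheta$ crosses $I_l$, the value $|\psi|$ grows by at most $|I_l|$, and so stays below $\beta-\epsilon$.
- The final part of $I_l$, of length $\kappa$, lies in $U^+$. Crossing it returns $\psi$ to the band, since $\kappa(\Gamma\sin\epsilon-1)>\beta$.

The trajectory therefore remains in $\mathcal R$, and $|\psi|\le\epsilon$ whenever $\vartheta\in U$. In particular, $|\omega|\asymp r$ and $\Theta\to\infty$. Since $d\psi/d\Theta\ge1$ for $\psi\le0$, eventually $\psi>0$.

*Step 4: contraction in each revolution.* Let $t_1$ be a late time at which $\vartheta$ completes a crossing of $I_0$. Let $t_2$ be the next time with $\vartheta\in U$. By (16), $\psi(t_1)\ge\beta_0/2$, while $\psi(t_2)\le\epsilon$.

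As $a>0$ and $\omega b>0$, (3) gives $\frac d{dt}a^2\ge2\mathcal A\dot E\ge C\dot E$. Therefore

$$C\big(E(t_1)-E(t_2)\big)\ge a(t_1)^2-a(t_2)^2\ge(c\beta_0^2-C\epsilon^2)E(t_1),$$

where $c,C$ depend only on $H$. Take $\epsilon$ so small that the last coefficient is positive. Then $E$ contracts by a fixed factor in every revolution. For some $t_0$ and all $t\ge s\ge t_0$,

$$r(t)\le Ce^{-c(\Theta(t)-\Theta(s))}\,r(s),$$

with $c,C$ independent of the trajectory. Since $|\omega|\asymp r$,

$$t-t_0=\int_{\Theta(t_0)}^{\Theta(t)}\frac{d\Theta}{|\omega|}\le\frac C{r(t)}\int_0^\infty e^{-cz}\,dz=\frac{C_*}{r(t)} .$$

This proves the error bound, and then $\Theta\le C\int r\,dt=O(\log t)$.

Finally, $\nu>0$ and $\mathcal A\nu=\omega b-\dot a$. Since $\omega b=O(r^2)$ is integrable, $L(\infty)<\infty$. ∎

Together, Theorems 3 and 4 solve Problem 2: the optimal order is $1/t$. The bound in Theorem 4 is asymptotic, and the time $t_0$ depends on the initial state. The lower bounds do not apply to laws that are nonsmooth at $p^*$, keep spinning there, have memory, or allow the cost to increase.

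## 5. Numerical Illustration

Consider the simulated configuration of Cheah et al. (2026), with unit weights and beacons at $[\pm2,\pm2]^\top$. Here $H=I/\sqrt2$. The table evaluates the leading terms in (11) at their simulation gains, with the beacons at rest. The entries are computed from the formulas and are not simulation data.

| Law and gains | Error | Time to $r=0.01$ | Revolutions by then |
|---|---|---|---|
| (7): $k_p=0.5$, $k_h=1$ | $0.595\,t^{-1/2}$ | $3.5\times10^3$ | $8$ |
| (9): $k_1=1$, $k_2=5$, $k_3=1$ | $0.183\,t^{-1/4}$ | $1.1\times10^5$ | $850$ |

For (7), formula (11) shows that the asymptotic error is proportional to $\sqrt{k_p}/k_h$. Raising the forward gain therefore makes it worse.

## 6. Conclusion

For stationary beacons under Assumption 1, almost every collision-free trajectory of the existing bearing-only unicycle laws spirals around the Fermat–Weber point along a path of infinite length. The error has order $t^{-1/2}$ under the static laws and $t^{-1/4}$ under the dynamic law. Among smooth descent laws, the optimal order is $1/t$. It is attained with bearings alone and with finite path length, by letting the forward gain vanish on suitable arcs of headings. Future work may address the best rate that holds uniformly over initial states, and the extension to three dimensions.
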